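# A Square-Root Law for Self-Maintained Memory in Neural Networks with Adapting Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of $N$ Ising neurons with at most $K$ synapses each. Every synapse has a fixed number $n$ of states and follows a stochastic Hebbian rule, with transition probability $q$, which is never switched off. We prove two matching bounds. First, for $q\le 1/30$ and after a transient of order $q^{-1}\log K$, the synapses carry at most $O(N\sqrt K)$ bits about any message. This holds for every wiring and every neuronal activity, including replay chosen with full knowledge of the synapses. Second, the order $N\sqrt K$ is attained by a network which runs on its own, for a time exponential in $N$. Here $K$ is large, $K^{-2}\le q\le K^{-1/2}$, the temperature is bounded, and the wiring is designed, with repeated contacts between neurons allowed. No synapse is fixed and there is no external clock. In this regime the information which a network can keep indefinitely, as $N\to\infty$, is of order $\sqrt K$ bits per neuron.

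## 1. Introduction.

If synapses obey the same rule during learning and during computation, then whatever a network does overwrites what it has learned. Models of this kind go back to Shinomoto [1] and to Dong and Hopfield [2]. Lattanzi, Nardulli, Pasquariello and Stramaglia [3] studied the case of the bounded stochastic synapses of Tsodyks [4] and of Amit and Fusi [5]. With $K$ inputs per neuron, their signal-to-noise analysis gives a palimpsest of about $\sqrt K$ patterns, which fade in a time of order $1/q$. A memory can last longer only if the activity of the network keeps rewriting it. We ask how much information can be kept in this way, and whether a clever schedule of rehearsal can beat the square root.

The problem of memories which outlive their substrate was posed by Crick [6]. Maintenance by reactivation has since been studied by simulations and mean-field methods [7–10], and the coupled dynamics of neurons and synapses by dynamical mean-field theory [11,12]. The known limits for bounded synapses [5,13,14,15] assume a stream of independent patterns, so they do not cover rehearsal. We know of no earlier bound for activity which depends on the synapses, nor of a proof that the dynamics of [3] can protect an extensive amount of information at positive temperature.

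The model is the following. There are $N$ neurons $s_i\in\{-1,1\}$. A *wiring* is a list of synapses $e$, each running from a neuron $j(e)$ to a neuron $i(e)$, with at most $K$ ending on any neuron. Several synapses may join the same pair. A synapse $J_e$ takes $n\ge2$ equally spaced values from $-1$ to $1$. We write $x^+$ and $x^-$ for the values just above and below $x$, with $1^+=1$ and $(-1)^-=-1$. All variables are updated in parallel:

$$s_i(t+1)=\mathrm{sign}\big(h_i(t)+\zeta_i(t)\big),\qquad h_i(t)=\sum_{e:\,i(e)=i}J_e(t)s_{j(e)}(t),\tag{1}$$

$$J_e(t+1)=\begin{cases}J_e(t)^{\sigma_e(t)}&\text{with probability }q,\\ J_e(t)&\text{otherwise,}\end{cases}\qquad \sigma_e(t)=s_{i(e)}(t)s_{j(e)}(t).\tag{2}$$

The coins in (2) and the thermal noises are all independent, and $\Pr[\zeta\le z]=(1+\tanh\beta z)/2$. For $\beta=\infty$, ties are broken at random. We call $\sigma_e$ the *push*, and write $T_\sigma f(x)=(1-q)f(x)+qf(x^\sigma)$. External stimuli act by clamping the neurons.

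Our first result discards (1) altogether.

**Theorem 1.** *Let $K\ge2$ and $0<q\le1/30$, and take any wiring. Let $\Xi$ be a random variable, independent of the coins, which determines $J(0)$. Let $s(t)$ be an arbitrary function of $\Xi,J(0),\dots,J(t)$, and let the synapses follow (2). Then, with $C$ depending only on $n$,*

$$I\big(\Xi;J(t)\big)\le CN\sqrt K\qquad\text{for all }t\ge Cq^{-1}\log K.$$

The variable $\Xi$ may contain the message, all stimuli and all neuronal noise. For a fully connected network the bound is $CN^{3/2}$. Counting does not give it: when $q=1/K$, as in [3], the neurons emit $NK$ bits during one synaptic lifetime.

**Theorem 2.** *Fix $n\ge2$ and $\beta_0>0$. There are positive constants $c_0,C_0,K_0$ such that, for $K\ge K_0$ and $N\ge K^{C_0}$, there are a wiring and a set of at least $2^{c_0N\sqrt K}$ messages with the following property.*

*Let $K^{-2}\le q\le K^{-1/2}$ and $\beta_0\le\beta\le\infty$. From any initial state, any of the messages can be written by clamping the neurons for $O(q^{-1}\log K)$ steps. The network then follows (1) and (2) without stimuli. With probability at least $1-\exp(-N/K^{C_0})$, at every time $t\le\exp(N/K^{C_0})$, a fixed decoder recovers the message from $t$ and the states of the neurons in the next $2\sqrt K$ steps.*

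Define the *permanent capacity* $\mathcal C(K)$ as the supremum of the rates $R$ with the following property. For arbitrarily large $N$ there are a wiring and $2^{RN}$ initial distributions which can be told apart, with vanishing error, from the state of the free-running network at a time $t_N\to\infty$.

**Corollary.** *For $n,K,q,\beta$ as in Theorem 2, $\;c_0\sqrt K\le\mathcal C(K)\le C\sqrt K$.*

The upper bound follows from Theorem 1 and Fano's inequality, since the neurons themselves hold only $N$ bits. The lower bound follows from Theorem 2, since a decoder who knows the state can simulate the next steps.

Theorem 2 builds on the reliable memories of von Neumann [16], Taylor [17] and Kuznetsov [18], and on expander codes [19]. Such codes were realized with fixed synapses by Chaudhuri and Fiete [20]. In those constructions the function of each gate is given once and for all. Here it is stored in volatile synapses and must itself be repaired, a difficulty related to the one met by Gács [21] for cellular automata.

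Moreover, (1) and (2) are invariant under the reversal of one neuron together with all its incoming and outgoing synapses. Elitzur's theorem [22] warns against relying on a broken local symmetry. We therefore store the message in products $s_i(t)s_i(t')$, which are invariant, and let the signs of individual neurons drift.

In section 2 we prove Theorem 1, using a sampling lemma which is proved in the Appendix. Section 3 describes the wiring and the learning stage. In section 4 we show that the circuit repairs itself, and in section 5 that it retains the message. Section 6 contains the conclusions. The letters $c,C$ denote positive constants which depend only on $n$ and may change from line to line.

## 2. The upper bound.

We shall record a small sample of the activity, and use it to estimate the transition probabilities of each synapse. The first lemma shows that estimates which are unbiased on the logarithmic scale suffice, whatever the feedback. It uses an approximate form of Doob's $h$-transform. By the *history* we mean $(\Xi,J(0),\dots,J(t))$.

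**Lemma 1.** *Let $U$ be independent of the history, and let $Z$ be a discrete function of $U$ and the history. Suppose that $(Z,U)$ determines positive functions $\varphi_{e,u}(x,y)$ of two synaptic values, for $0\le u\le t$. Suppose that $\varphi_{e,t}(y,y)\ge1$ and that, for each fixed history and all $e,x,y$ and $u<t$,*

$$\mathbb E_U\log\varphi_{e,u}(x,y)\ge\mathbb E_U\log\big(T_{\sigma_e(u)}\varphi_{e,u+1}\big)(x,y),\tag{3}$$

*where $T$ acts on $x$. Then*

$$I(\Xi;J(t))\le2H(Z|U)+\sum_e\mathbb E\log\sum_y\max_x\varphi_{e,0}(x,y).\tag{4}$$

*Proof.* Let $Y=J(t)$, let $\mathbf J$ be the path of the synapses, and let $\mathsf P$ be its law given $\Xi$. We introduce two trial laws. The first is $\mathsf Q(y)\propto\prod_e\max_x\varphi_{e,0}(x,y_e)$. The second, $\mathsf R$, is a law on paths given $(\Xi,Y,Z,U)$. Under it the pushes are computed from $\Xi$ and the path so far, and each synapse moves independently from $x$ to $x'$ with probability

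$$T_{\sigma_e(u)}(x,x')\,\varphi_{e,u+1}(x',Y_e)\big/\big(T_{\sigma_e(u)}\varphi_{e,u+1}\big)(x,Y_e).$$

We have $I(\Xi;Y)=H(Y)+H(\mathbf J|Y,\Xi)-H(\mathbf J|\Xi)$. Conditioning on $(Z,U)$ lowers each of the first two entropies by at most $H(Z|U)$. Bounding the conditional entropies by cross entropies gives

$$I(\Xi;Y)\le2H(Z|U)-\mathbb E\log\mathsf Q(Y)+\mathbb E\log\frac{\mathsf P(\mathbf J)}{\mathsf R(\mathbf J)}.$$

The last term equals

$$\sum_{e,u}\mathbb E\log\frac{(T_{\sigma_e(u)}\varphi_{e,u+1})(J_e(u),Y_e)}{\varphi_{e,u+1}(J_e(u+1),Y_e)}.$$

Since $U$ is independent of the history, (3) lets us replace each numerator by $\varphi_{e,u}(J_e(u),Y_e)$. The sum then telescopes and is at most $\sum_e\mathbb E\log\varphi_{e,0}(J_e(0),Y_e)$. With the definition of $\mathsf Q$ this gives (4). ∎

For the rest of this section the history is fixed, and means are taken over the sampling variables $U$.

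Consider a block of $L$ steps, numbered $u=1,\dots,L$, a number $r\in[1,L]$, and a filtration $(\mathcal F_u)$. Call a sequence $a_1,\dots,a_L\in[0,1]$ *admissible* if $a_u$ is $\mathcal F_{u-1}$-measurable and

$$0\le a_{u+1}-a_u\le1/r,\qquad \mathbb E[a_{u+1}-a_u|\mathcal F_{u-1}]\le1/L.$$

**Lemma 2.** *There are sampling variables $U$, with a filtration $(\mathcal F_u)$, and a record $Z$ of the activity in the block, such that $H(Z|U)\le CNr$ for any law of the history. For each history there are numbers $\delta_e$ with*

$$\delta_e\le C\log(2r)/r,\qquad\sum_e\delta_e\le CNK/r,\tag{5}$$

*and the following holds. For every synapse $e$, sign $\eta$ and admissible $a$, a fixed rule computes from $(Z,U,a)$ a positive adapted sequence $\Psi_0,\dots,\Psi_L$ such that:*

*(i) $\mathbb E[\log\Psi_u|\mathcal F_{u-1}]\ge\log\big(\Psi_{u-1}+a_u\mathbf 1[\sigma_e(u)=\eta]/L\big)$;*

*(ii) $\mathbb E\Psi_u\le\delta_e+\sum_{v\le u}\mathbb Ea_v\,\mathbf 1[\sigma_e(v)=\eta]/L$;*

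*(iii) the sequence $\Psi_{u-1}/7$ is admissible.*

*Proof of Theorem 1.* Put $L=\lfloor1/(30q)\rfloor$. Absorbing the earlier history into $\Xi$, we may suppose that $t=bL$, with $b=O(\log K)$ chosen below. We number the blocks, and the steps within each block, backwards in time. A *word* $\omega$ lists the pushes which a synapse has actually executed, latest first.

*One block.* Fix $e$. Put $X_u(\emptyset)=1$. Recursively, put $X_u(\omega\eta)=\Psi_u/7$, where $\Psi$ is given by Lemma 2 for the sign $\eta$ and the input $a_u=X_{u-1}(\omega)$. Define

$$\hat P_u(\omega)=(1-q)^u\Big(\frac{7Lq}{1-q}\Big)^{|\omega|}X_u(\omega).$$

By (i),

$$\mathbb E[\log\hat P_u(\omega\eta)|\mathcal F_{u-1}]\ge\log\big((1-q)\hat P_{u-1}(\omega\eta)+q\mathbf 1[\sigma_e(u)=\eta]\hat P_{u-1}(\omega)\big).\tag{6}$$

The argument of the logarithm is the exact recursion for the probability $P_u(\omega)$ that fresh coins, applied to the fixed pushes, produce the word $\omega$. By (ii) and induction on $|\omega|$, the mean of $X_u(\omega)$ exceeds its exact counterpart by at most $\delta_e$. Since $7Lq/(1-q)\le1/4$, we obtain

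$$\sum_\omega\big(\mathbb E\hat P_L(\omega)-P_L(\omega)\big)_+\le\delta_e.\tag{7}$$

If $r>L$, we record the whole block and add the terms in (i) exactly, starting from $\Psi_0=1/r$. The entropy bound and (5)–(7) then hold with $\delta_e=1/r$.

*All blocks.* Use independent samples in the different blocks, with parameter $r_k$ and errors $\delta_{e,k}$ in block $k$. Call a word *closed* if it contains $n-1$ consecutive equal signs. A closed word determines the final value of the synapse regardless of its initial value.

We assign weights to words, starting from weight one on the empty word. During a block, the words which were closed at its start keep their weights. Every other word $\omega$ is replaced by all the words $\omega\omega'$, its weight being multiplied by $\hat P_u(\omega')$. At each time, let $\varphi(x,y)$ be the total weight of the words which lead from $x$ to $y$. At time $t$ we use $\hat P_0$, so $\varphi$ is positive and $\varphi_{e,t}(y,y)\ge1$.

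The function $\log\sum_m e^{z_m}$ is increasing and convex. Hence (6) and Jensen's inequality give (3). Passing to a new block does no harm, because $\hat P_0(\emptyset)=1$ and so the weights only increase.

It remains to estimate (4). A group of $m=120n$ blocks contains between $2n/q$ and $4n/q$ steps, so one sign is pushed at least $n/q$ times. The probability that exactly $n-1$ coins fire in the group, all at those steps, is at least $e^{-8n}$. The resulting word is closed.

Let $z_k$ be the mean weight of the non-closed words after $k$ blocks. By (7),

$$z_{k+m}\le z_k\big((1+\max_l\delta_{e,l})^m-e^{-8n}\big).$$

If all $r_k$ exceed a constant $r_0$, then (5) gives $z_k\le C\rho^k$, with $\rho<1$ depending only on $n$. Choose $r_k=r_0+\rho^{k/2}\sqrt K$, and take the least $b$ with $\rho^b\le K^{-1/2}$. Then $H(Z|U)\le CN\sum_kr_k\le CN\sqrt K$.

By (7) the mean total weight is at most $1+\sum_kz_{k-1}\delta_{e,k}$. In $\sum_y\max_x\varphi_{e,0}(x,y)$, a closed word is counted once and any other word at most $n$ times. So the second term of (4) is at most

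$$C\sum_k\rho^k\frac{NK}{r_k}+C\rho^bNK\le CN\sqrt K.\qquad∎$$

## 3. The wiring and the learning stage.

Each neuron will spend most of its time in a rest state. At rest the network sits in one of the separable configurations $J_e=s_{i(e)}s_{j(e)}$ of [3], and this keeps the gates in working order. The stored words are replayed, corrected and rewritten during short excursions from rest.

*Constants.* Lemma 5 below supplies constants $c_1\le C_1$ which depend only on $n$. Put $\gamma=c_1/(24C_1)$. The code will fix constants $\alpha$ and $d\ge2$. We then choose, in this order, an integer $\ell\ge6C_1(d+1)/c_1$, a large integer $D$, a large $\lambda\ge D$, and a large $K_0$. Put $\varepsilon=2\ell/D$; we require at least $\varepsilon\le1/400$. The symbols $O$ and $o$ may depend on all these constants.

Let $p+1$ be the power of two in $(\sqrt K/2\lambda,\sqrt K/\lambda]$, and put

$$P=pD,\qquad A=K\ell/P,\qquad w=\lceil C_1A\rceil,\qquad V=2KM.$$

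The integer $M\ge1$ sets the size of the network. Note that

$$P\le\sqrt K,\qquad qP\le1,\qquad A\ge\ell\lambda\sqrt K/D,\qquad w=O(\sqrt K).\tag{8}$$

*The code.* We use the following standard fact on random regular graphs [19], [23, ch. 8]. For odd $k>32/\gamma$ there is $\alpha>0$ such that, for all large even $V$, there is a bipartite multigraph with $V$ variables of degree $k$ and $V/2$ checks of degree $2k$, in which every set $S$ of at most $2\alpha V$ variables has at least $(1-\gamma/16)k|S|$ neighbours.

A *codeword* is a vector $\xi\in\{\pm1\}^V$ whose product over the edges of every check is $1$. There are at least $2^{V/2}$ codewords. Two of them differ in more than $2\alpha V$ places, since a smaller nonempty set meets some check in exactly one edge.

Each variable $v$ is represented by two *memory neurons*, which should carry $\xi_v$ and $-\xi_v$. Each edge of $v$ gives an estimate of $\xi_v$, namely the product over the other edges of its check. To each of the two neurons we attach a formula which takes the majority of the $k$ estimates of its value. Both signs of every variable are available, so the formula can be written with binary minima and maxima alone. We pad it to a complete binary tree of constant depth $d-1$. Then

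$$\text{if at most }\alpha V\text{ memory neurons are wrong, at most }\gamma\alpha V\text{ formulas are wrong.}\tag{9}$$

Indeed, let $E$ be the set of variables with a wrong neuron. Let $F$ be the set of variables at least half of whose edges share a check with another edge from $E$. Only variables in $F$ can have a wrong formula. Take $F'\subset F$ of size $\min(|F|,\lfloor\alpha V\rfloor)$. By expansion, at most $(\gamma/8)k|E\cup F'|\le\gamma k\alpha V/4$ edges from $E\cup F'$ share a check with another such edge. Hence $|F'|\le\gamma\alpha V/2$. So $F'=F$, and (9) follows.

*The rings.* Divide time into *slots* of $D$ steps. The slots are labelled cyclically by the $p$ nonzero vectors $\mu\in\{0,1\}^{\log_2(p+1)}$. We define $p+3$ signals of period $P$, equal to $+1$ except as follows.

- For each of the $p+1$ vectors $a$, the *address signal* $a$ equals $\chi_\mu(a)=(-1)^{\mu\cdot a}$ in the first $\ell$ steps of a slot with label $\mu$.
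- The *long control* equals $-1$ in the first $\ell$ steps of each slot.
- The *short control* equals $-1$ in the first $d$ steps of each slot.

Each signal circulates in its own ring of $P$ stages, with $M$ neurons per stage. Stage $l$ should carry the signal delayed by $l$ steps. Every ring neuron receives $K$ synapses from the preceding stage.

For a set $S$ of ring neurons, let $\Gamma(S)$ be the set of ring neurons with more than $\sqrt K$ synapses from $S$. We choose the connections so that

$$|\Gamma(S)|\le|S|/4\qquad\text{whenever }|S|\le M/K^2.\tag{10}$$

It is enough to do so for one pair of consecutive stages. Choose all sources independently and uniformly. A given neuron lies in $\Gamma(S)$ with probability at most $(Ku/M)^{\sqrt K}\le(u/M)^{\sqrt K/2}$, where $u=|S|$. So (10) fails with probability at most $\sum_{1\le u\le M/K^2}\binom Mu^2(u/M)^{u\sqrt K/8}<1$.

*The gates.* Stage $l$ of a ring has *level* $l$, and memory neurons have level $1$. Each formula is built from its own gate neurons, of levels $2,\dots,d$. A gate of level $l+1$ receives $\lfloor K/3\rfloor$ synapses from each of its two arguments, and as many from one neuron in stage $l$ of a ring. This is the ring of the long control for a minimum, and the ring of the constant address signal $a=0$ for a maximum. The last gate of a formula is the *teacher* of its memory neuron.

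*The memory neurons.* Each memory neuron receives:

- $\lfloor3K/(4(p+1))\rfloor$ *address synapses* from one neuron in stage $0$ of each address ring;
- $w$ synapses from one neuron in stage $0$ of each control ring;
- $2w$ synapses from its teacher.

The load is spread evenly over the $M$ neurons of each stage. Every neuron then has between $K/2$ and $K$ synapses, and feeds at most $K^2$ neurons outside the rings. The rings contain at most $KM$ neurons, so the total number $N$ is a bounded multiple of $V$. Other values of $N$ are obtained by adding isolated neurons, which we ignore.

A neuron of level $l$ is *active* at time $t$ if $(t-l)\bmod D<\ell$, and *idle* otherwise. Let $g_i(t)$ be the state of neuron $i$ at its latest idle time not after $t$, and put

$$y_i(t)=g_i(t)s_i(t).$$

Thus $y_i=1$ at idle times. The variables $y_i$ carry the computation, while the rest states $g_i$ are free to drift.

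*Learning.* A message is a list of $p$ codewords $\xi^\mu$, so it contains at least $pV/2\ge c_0N\sqrt K$ bits. Let $L_1=\lceil C_2q^{-1}\log K\rceil$, with $C_2$ a large constant. From time $-L_1-2D$ to time $0$ we clamp the neurons to the *ideal trajectory*. On it, all idle neurons equal $+1$ and the rings carry their signals. Active memory neurons carry $\pm\xi^\mu_v$ in slots with label $\mu$, and the gates evaluate their formulas. A neuron is *right* at time $t$ if $y_i(t)$ agrees with the periodic continuation of this trajectory.

## 4. Repair of the circuit.

We begin with a comparison. Consider an auxiliary synapse $z$ which is pushed down at the times in at most $2\ell$ residue classes mod $D$, and up at all other times. Put $q'=q/(n-1)$ and $m(t)=\mathbb E(1-z(t))$. An upward push gives $m(t+1)\le(1-q')m(t)$, and a downward push gives $m(t+1)\le(1-q')m(t)+4q'$. Summing over each residue class, we find

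$$m(t)\le\theta\,m(t_1)+4\varepsilon(1-\theta)+8\ell q,\qquad\theta=(1-q')^{t-t_1}.\tag{11}$$

We call $z$ a *lower chain*. Rule (2) is monotone. So a synapse stays above $z$ if it starts above $z$, uses the same coins, and is pushed up whenever $z$ is. Lower chains of different synapses are independent given their starting values.

Call neuron $i$ *locked* at time $t$ if

$$\sum_{e:\,i(e)=i}\big(1-g_i(t)J_e(t)g_{j(e)}(t)\big)\le K/20.$$

Consider a *window* $[t_0,t_0+L_0]$, with $L_0=\lceil10n/q\rceil$. A synapse of $i$ is *stray* at time $t$ if it comes from a teacher, or if $g_{j(e)}$ is not constant on $[t_0,t]$. All other synapses of $i$ come from the level just below that of $i$, modulo $D$.

**Lemma 3.** *Condition on the past up to $t_0$. For each neuron $i$ there are two events, depending only on the thermal noise of $i$ and the coins of its synapses during the window, with the following properties.*

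*(a) The first has probability at least $1-e^{-cK}$. Suppose that it occurs and that $i$ is locked at $t_0$. If at most $K^{0.6}$ synapses are stray at time $t<t_0+L_0$, then $g_i$ is constant on $[t_0,t+1]$. In that case $y_i(t+1)$ is the sign of $\sum_ey_{j(e)}(t)$ whenever this sum exceeds $K/5$ in modulus. If at most $K^{0.6}$ synapses are stray at the end of the window, then $i$ is locked at the end.*

*(b) The second has probability at least $\exp(-K^{0.8})$. If it occurs and at most $K^{0.6}$ synapses are stray at the end of the window, then $i$ is locked at the end, whatever its state at $t_0$.*

*Proof.* Call a time *quiet* if the level of $i$ and the level below are both idle. We use lower chains which are pushed up exactly at quiet times.

(a) We may suppose that $i$ is locked at $t_0$. Put $x_e(t)=g_i(t_0)J_e(t)g_{j(e)}(t_0)$, and start the lower chains from $x_e(t_0)$. The event requires that $|\zeta_i|\le K/10$ and $\sum_e(1-z_e)\le K/15$ throughout, and that $\sum_e(1-z_e)\le K/25$ at the end. Its probability is at least $1-e^{-cK}$ by (11), Hoeffding's inequality and $L_0=O(K^2)$. Here, and in the proof of Lemma 4, $c$ may also depend on $\beta_0$.

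Suppose inductively that $g_i$ is constant on $[t_0,t]$. For a synapse which is not stray, $x_e$ has been pushed up at all quiet times, so $x_e(t)\ge z_e(t)$. Therefore

$$\Big|g_i(t_0)h_i(t)-\sum_ey_{j(e)}(t)\Big|\le K/15+2K^{0.6}\le K/10.$$

So $g_i(t_0)s_i(t+1)$ is the sign of the sum whenever the sum exceeds $K/5$ in modulus. If $i$ is idle at $t+1$, the level below is idle at $t$, and the sum is at least $K/2-2K^{0.6}$. Hence $g_i$ does not change. At the end, the sum which defines locking is at most $K/25+2K^{0.6}\le K/20$.

(b) A few stray synapses could hold the field near zero by feedback. We escape from this situation in a single step.

Put $u_e=J_e(t_0)g_{j(e)}(t_0)$. Let $t_1\le t_0+D$ be the first time from $t_0$ on such that $t_1,t_1+1,t_1+2$ are quiet. We require that no coin of $i$ fire in $[t_0,t_1+1]$, with one exception. If $|\sum_eu_e|<K^{0.7}$, we choose $\lceil nK^{0.7}\rceil$ synapses with $u_e<1$ and as many with $u_e>-1$, and require their coins to fire at $t_1$. These requirements have probability at least $\exp(-O(K^{0.7}\log K))$, because $K^{-2}\le q\le K^{-1/2}$.

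For a sign $g$, let $z^g_e$ be $gu_e$, raised by one step if the coin of $e$ fired. Then $\sum_ez^g_e\ge K^{0.7}$. This holds for both signs in the exceptional case, and for $g=\mathrm{sign}\sum_eu_e$ otherwise.

For each of these signs, start lower chains from $z^g_e$ at time $t_1+2$. Require that $\sum_ez^g_e\ge K^{0.7}/2$ throughout, that $\sum_e(1-z^g_e)\le K/25$ at the end, and that $|\zeta_i|\le K^{0.6}$ in the whole window. By (11) the mean of $\sum_ez_e^g$ stays above $K^{0.7}-O(\sqrt K)$. So, by Hoeffding's inequality, these further requirements hold with probability at least $1/2$.

Take $g=s_i(t_1)$ in the exceptional case, and $g=\mathrm{sign}\sum_eu_e$ otherwise. For every synapse which is not stray, $gJ_eg_{j(e)}$ equals $z^g_e$ at times $t_1+1$ and $t_1+2$. Hence $s_i(t_1+2)=g$. From then on, whenever the level below is idle, induction gives $gh_i\ge K^{0.7}/2-2K^{0.6}>|\zeta_i|$. Thus $g_i=g$ until the end, when $i$ is locked as in (a). ∎

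An *epoch* consists of $R=1+\lceil K\exp(K^{0.8})\rceil$ consecutive windows, the first epoch starting at time $0$. A neuron is *unlucky* in an epoch if event (a) fails in some window, or if event (b) fails in each of the first $R-1$ windows. Put $\delta=K^{-4d}$.

**Lemma 4.** *Outside events of probability at most $3e^{-\delta N}$ per epoch, all but $o(V)$ neurons can be declared good in each epoch, with the following properties throughout that epoch.*

- *A good neuron has constant $g_i$.*
- *A good ring neuron is right.*
- *The ring inputs of a good memory neuron are good.*
- *The three inputs of a good gate are good, and the gate computes their majority in the variables $y$.*

*Proof.* Within a window, the events of different neurons are conditionally independent. So $m$ given neurons all suffer a failure of (a) during an epoch with probability at most $(Re^{-cK})^m$. They all miss (b) in the first $R-1$ windows with probability at most $e^{-Km}$. A union bound with $m=\lceil\delta N/2\rceil$ shows that at most $\delta N$ neurons are unlucky, except with probability $2e^{-\delta N}$.

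In the same way, (11) applied to the clamped period shows that at most $\delta N$ neurons are unlocked at time $0$, except with probability $e^{-\delta N}$. All neurons are right at that time. The rest of the argument is deterministic.

We show by induction that at most $2\delta N$ ring neurons are unlocked or wrong at the start of each epoch. Let $S_0$ consist of these and of the unlucky ring neurons, and put $S_{m+1}=S_0\cup\Gamma(S_m)$. Since $4\delta N\le M/K^2$, (10) shows that the union $S$ of these sets has at most $4\delta N$ elements. Declare the ring neurons outside $S$ good.

A good ring neuron has at most $\sqrt K$ synapses from $S$. By Lemma 3(a) and induction on time, all of them keep their $g_i$ and stay right. A lucky ring neuron outside $\Gamma(S)$ becomes locked by (b) before the last window, and by (a) it ends the epoch locked and right. At most $\delta N+|S|/4\le2\delta N$ ring neurons remain, which closes the induction.

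Now treat the other neurons in order of level, from $1$ to $d$. Declare such a neuron good if it is lucky, it is locked at the start of the epoch, and all its inputs other than a teacher are good. A teacher contributes only $2w\le K^{0.6}$ synapses, so Lemma 3(a) gives the stated properties.

By Lemma 3, such a neuron is locked at the start of an epoch if, in the previous one, it was lucky and its inputs other than a teacher were good. Each neuron feeds at most $K^2$ neurons outside the rings. Hence each level multiplies our bound on the number of bad neurons by at most $3K^2$. The final bound is $4(3K^2)^d\delta N=o(V)$. ∎

## 5. Retention of the message.

Fix a time $t\ge0$ among the first $\ell$ steps of a slot with label $\mu$, and put $t_0=t-L_1$. Call a memory neuron *sound* if it and its teacher are good in the epoch which contains the step from $t$ to $t+1$, and also in the previous epoch. During clamping all neurons count as good. By Lemma 4, all but $o(V)$ memory neurons are sound.

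For the synapses of every memory neuron $i$, put $x_e(u)=g_i(t_0)J_e(u)g_{j(e)}(t_0)$. These variables follow rule (2). If $i$ is sound, their push at time $u\in[t_0,t]$ is $y_i(u)y_{j(e)}(u)$.

Let $\mathcal T$ be the set of times in $[t_0,t)$ which lie among the first $\ell$ steps of a slot with label $\mu$. It is contained in $\ell$ residue classes mod $P$. The next lemma says that the address synapses return a weighted average of what the neuron did at those times.

**Lemma 5.** *There are $c_1\le C_1$, depending only on $n$, such that the following holds except with probability $e^{-V/2}$. For sound $i$, the contribution of the address synapses to $g_ih_i(t)$ is*

$$\sum_{v\in\mathcal T}\kappa_i(v)y_i(v)+E_i,\qquad\text{with}\quad\sum_{i\ \mathrm{sound}}|E_i|\le C(\sqrt K+\varepsilon A)V.\tag{12}$$

*Here $\sum_v\kappa_i(v)\ge c_1A$ and $0\le\kappa_i(v)\le\bar\kappa(v)$. The function $\bar\kappa$ is deterministic, and its sum over each residue class mod $P$ is at most $C_1A/\ell$.*

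*Proof.* Call the first $\ell+1$ steps of each slot *busy*. For a busy time $v$, let $\nu(v)$ be the label of its slot, except that $\nu(v)=0$ at the last busy step. An address synapse from ring $a$ to a sound neuron receives the push $y_i(v)\chi_{\nu(v)}(a)$ at busy times, and $+1$ at all other times.

Let $\bar T_v=(T_++T_-)/2$ at busy times and $\bar T_v=T_+$ otherwise. At busy times $T_\sigma-\bar T_v=\sigma qB$, where $Bf(x)=(f(x^+)-f(x^-))/2$.

For $u\in[t_0,t]$ and $|f|\le1$, put $f_v=\bar T_v\cdots\bar T_{u-1}f$. Under $\bar T$ each push is upward with probability at least $1/2$, and $n-1$ consecutive upward updates erase the initial value. Therefore

$$\max f_v-\min f_v\le Ce^{-cq(u-v)}.\tag{13}$$

Define $F^i_\nu(f,u)=\sum_e\chi_\nu(a_e)f(x_e(u))$. The sum runs over the address synapses of $i$, and $a_e$ is the ring from which $e$ comes. For sound $i$, telescoping $f_v(x_e(v))$ gives

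$$F^i_\nu(f,u)=F^i_\nu(f_{t_0},t_0)+\mathcal M^i_\nu(f,u)+q\sum_{\substack{t_0\le v<u\\ v\ \mathrm{busy}}}y_i(v)F^i_{\nu+\nu(v)}(Bf_{v+1},v),\tag{14}$$

where labels are added mod $2$.

The term $\mathcal M^i_\nu(f,u)$ is defined for every memory neuron, sound or not. It is a sum over $e$ and $v$ of centred coins, with predictable coefficients bounded by (13). A centred coin $X$ satisfies $\mathbb Ee^{bX}\le e^{qb^2}$ for $|b|\le1$. So, for any choice of signs, $\mathbb E\exp(\sum_i\pm\mathcal M^i/\sqrt K)\le e^{CV}$. Summing over the $2^{2V}$ choices gives

$$\sum_i|\mathcal M^i_\nu(f,u)|\le C\sqrt K\,V\tag{15}$$

except with probability $e^{-V}$. By linearity it suffices to consider $n$ functions $f$. There are then at most $K^3$ triples $(\nu,f,u)$, so (15) holds for all of them except with probability $e^{-V/2}$.

Let $G(u)$ be the maximum of $V^{-1}\sum_{i\ \mathrm{sound}}|F^i_\nu(f,u)|$ over $\nu\ne0$ and $|f|\le1$. For $\nu\ne0$, $F_\nu^i$ vanishes on constants, so (13) controls the first term of (14). The terms with $\nu(v)=\nu$ lie in $\ell$ residue classes mod $P$. Since $qP\le1$, they contribute at most $CK\ell/P=CA$ per neuron. Thus

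$$G(u)\le CKe^{-cq(u-t_0)}+C(A+\sqrt K)+Cq\sum_{\substack{t_0\le v<u\\ v\ \mathrm{busy}}}e^{-cq(u-v)}G(v).$$

Also $q\sum_{v<u,\ v\ \mathrm{busy}}e^{-cq(u-v)/2}\le C\varepsilon$. For small $\varepsilon$, induction on $u$ therefore gives

$$G(u)\le2CKe^{-cq(u-t_0)/2}+2C(A+\sqrt K).\tag{16}$$

Now take $\nu=\mu$, $u=t$ and $f(x)=x$ in (14). The left side is the contribution we want. The terms with $v\in\mathcal T$ give the sum in (12), with

$$\kappa_i(v)=q\sum_eBf_{v+1}(x_e(v)).$$

All other terms form $E_i$. They obey (12) by (13), (15) and (16), provided that the constant $C_2$ in $L_1$ is large.

By (13) we may take $\bar\kappa(v)=CKqe^{-cq(t-v)}$, whose sum over a residue class is at most $CK/P$. By monotonicity, and by considering the event that no coin fires, $Bf_{v+1}\ge(1-q)^{t-v}/(n-1)$. There are at least $K/2$ address synapses, and at least $\ell/(2qP)$ times in $\mathcal T$ with $t-v\le1/q$. Hence $\sum_v\kappa_i(v)\ge A/(16n)$. ∎

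*Proof of Theorem 2.* Let $\Delta_i$ be the sum of $1-x_e(t)$ over the $4w$ control and teacher synapses of $i$. For sound $i$, each of these is pushed up outside at most $2\ell$ residue classes mod $D$. Compare them with lower chains started from $-1$ at $t_0$. By (11) and Hoeffding's inequality, $\sum_{i\ \mathrm{sound}}\Delta_i\le C\varepsilon AV$ except with probability $e^{-V}$. By Chernoff's bound, the sum of $|\zeta_i(t)|$ over the memory neurons is at most $\sqrt K\,V$ except with probability $e^{-V}$.

Call a memory neuron *exceptional* at time $t$ if it is not sound, or if

$$|E_i|+\Delta_i+|\zeta_i(t)|\ge c_1A/3.$$

There are at most $C(\varepsilon+\sqrt K/A)V+o(V)$ exceptional neurons. By (8), this is at most $\gamma\alpha V$ once $D$, then $\lambda$, then $K_0$ are large.

We now prove the following by induction on time. In the slot starting at time $\tau$:

- at each of the times $\tau+1,\dots,\tau+d$, at most $\alpha V$ memory neurons are wrong;
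- at each of the times $\tau+d+1,\dots,\tau+\ell$, at most $2\gamma\alpha V$ memory neurons are wrong.

There are no errors during clamping.

*Reading: $\tau\le t<\tau+d$.* The teacher is idle and both controls equal $-1$. For a sound neuron, their joint contribution to $g_ih_i$ is $2w-w-w=0$, up to an error of at most $\Delta_i$.

In (12), set aside the first $d+1$ steps of each slot. Their total weight is at most $(d+1)C_1A/\ell\le c_1A/6$. Let $W_i$ be the sum of $\bar\kappa(v)$ over the remaining times $v\in\mathcal T$ at which $i$ was wrong. By the induction hypothesis, $\sum_iW_i\le2\gamma\alpha V\,C_1A$. Hence at most $\alpha V/2$ neurons have $W_i\ge c_1A/6$.

For any other sound neuron, the sum over $\mathcal T$ in (12) has the right sign and modulus at least $c_1A-2(c_1A/6)-2W_i>c_1A/3$. Unless it is exceptional, that neuron is right at time $t+1$. So at most $\alpha V/2+\gamma\alpha V\le\alpha V$ memory neurons are wrong.

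*Rewriting: $\tau+d\le t<\tau+\ell$.* Now the two controls cancel each other, and the teacher contributes $2w$ times its value $y$, again up to $\Delta_i$ in total. The sum over $\mathcal T$ in (12) has modulus at most $C_1A\le w$. So a neuron which is not exceptional copies its teacher.

By Lemma 4, that teacher carries the value of its formula on the memory neurons at time $t-d+1$. At that time at most $\alpha V$ of them were wrong. By (9), at most $\gamma\alpha V$ formulas are wrong. So at most $2\gamma\alpha V$ memory neurons are wrong at time $t+1$, and the induction is complete.

In every slot, therefore, the products $s_i(\tau)s_i(\tau+\ell)$ display the codeword $\xi^\mu$ with at most $\alpha V$ errors, and this identifies it. Any $P+D\le2\sqrt K$ consecutive steps contain a complete slot of each label.

The events we have excluded have probability at most $6e^{-\delta N}$ per time step. Take $C_0=4d+2$, which also allows for the isolated neurons. A union bound over the first $\exp(N/K^{C_0})+2\sqrt K$ steps completes the proof. ∎

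## 6. Conclusions.

The order $\sqrt K$, found in [3,5] for independent patterns and a linear readout, is a limit of the synaptic rule itself. For fixed $n$ and $q\le1/30$, no coding, rehearsal or feedback can exceed it. In the regime of Theorem 2, the same order can be kept for a time exponential in $N$ by a network in which every synapse keeps adapting. In this sense, making the memory permanent costs only a constant factor in capacity.

The scope of the results should be kept in mind. Theorem 1 concerns rule (2), in which every synapse is pushed at every step. It says nothing about silent neurons or gated plasticity. Theorem 2 uses a designed wiring with repeated contacts, and the stored words are recovered by cyclic replay rather than from a cue. The constants in the two theorems are far apart, and we have not determined how they depend on $n$.

It remains open how much information the dynamics (1), (2) can keep indefinitely on the random wiring of [3], or on the complete graph.

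## Appendix

We prove Lemma 2. Sampling times uniformly would give $\delta_e$ of order $\log(2r)/r$, the logarithm coming from the steps at which $\Psi$ is small. At such steps we sample faster. This is affordable because the push of a synapse equals the product of the pushes along any path which joins its ends. Paths ignore the direction of the synapses.

*The record.* For each $j\ge0$ with $2^{8j}\le r$, make each step a *$j$-mark* with probability $\theta_j=\min(1,2^jr/L)$. For $j\ge1$, also make each synapse a *$j$-probe* with probability $\pi_j=\min(1,4^j/K)$. All these choices are independent and form $U$. The field $\mathcal F_u$ is generated by the probes and by the marks up to step $u$.

At the $0$-marks we record the states of all neurons. This has mean entropy at most $Nr\log2$.

For $j\ge1$, cut the block into $2^j$ consecutive *cells* of at most $2L2^{-j}$ steps, and put $M_j=\lceil2^{-5j}r\rceil$. For each $j$-probe, each cell and each sign, we record the first $M_j$ $j$-marks of the cell at which the probe has that push, or all of them if there are fewer. If there are $m$ $j$-marks in all, one such list has entropy at most $M_j\log(e+em/M_j)$, whose mean is at most $CjM_j$. So this part of the record costs at most $C\cdot4^jN\cdot2^j\cdot j2^{-5j}r$. Summing over $j$ gives $H(Z|U)\le CNr$.

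*Legible steps.* Fix $j\ge1$. A step $u$ is *open* for a synapse if at least one sign has been its push at fewer than $M_j$ earlier $j$-marks of the same cell. The open steps form an initial segment of each cell. For a probe, the record tells us which steps are open, and gives the push at each open $j$-mark.

A step $u$ is *$j$-legible* for $e$ if the ends of $e$ are joined by a path of $j$-probes which are all open at $u$. This event lies in $\mathcal F_{u-1}$ and is determined by $(Z,U)$. If a $j$-legible step is a $j$-mark, then $(Z,U)$ determines $\sigma_e(u)$.

Call $e$ *$j$-missed* if some step is open for $e$ but not $j$-legible for it. Then

$$\sum_e\Pr[e\text{ is }j\text{-missed}]\le2^{-j}NK.\tag{17}$$

This follows from the sampling argument of Karger, Klein and Tarjan [24]. Fix the marks and a cell. Examine the synapses in decreasing order of their last open step in the cell, revealing in turn whether each is a probe. If $e$ is missed in this cell, its ends are not joined by earlier probes. Each synapse whose ends are not yet joined is a probe with probability $\pi_j$, and then it merges two components. This can happen fewer than $N$ times. So the mean number missed in the cell is at most $N/\pi_j$, and it is zero if $\pi_j=1$. Summing over the $2^j$ cells gives (17).

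*The rule.* Put $\Psi_0=1/r$. If $\Psi_{u-1}>4$, put $\Psi_u=\Psi_{u-1}+a_u/L$.

Otherwise, say that step $u$ has *scale* $j\ge1$ if $2^{-8(j+1)}<\Psi_{u-1}\le2^{-8j}$, and scale $0$ if $\Psi_{u-1}>2^{-8}$. Put $j'=j$ if the scale is $j\ge1$ and $u$ is $j$-legible for $e$. Put $j'=0$ in all other cases. If $u$ is a $j'$-mark and $\sigma_e(u)=\eta$, let

$$\Psi_u=\Psi_{u-1}\Big(1+\frac{a_u}{L\Psi_{u-1}}\Big)^{1/\theta_{j'}}.\tag{18}$$

Otherwise let $\Psi_u=\Psi_{u-1}$. The rule uses only $(Z,U,a)$. Property (i) holds because $j'$ is $\mathcal F_{u-1}$-measurable.

At a jump (18), put $b_u=a_u/(\theta_{j'}L)\le1/r$ and $v_u=b_u/\Psi_{u-1}\le1$. Then

$$b_u\le\Psi_u-\Psi_{u-1}\le b_u(1+v_u),$$

with equality on the left if $\theta_{j'}=1$. Hence all increments are at most $2/r$, their conditional means are at most $2/L$, and $\Psi\le4+2+1$. This proves (iii).

The martingale part of $\Psi$ has variance at most $4/r$, and it must exceed $1$ for $\Psi$ to exceed $4$. By Doob's inequality this has probability at most $4/r$. So the steps with $\Psi_{u-1}>4$ add at most $4/r$ to the error in (ii).

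*The error.* The terms $b_u$ have exactly the conditional means required by (ii). It remains to bound the excess $\sum b_uv_u$ over the jumps with $\theta_{j'}<1$.

A jump multiplies $\Psi$ by at least $1+v_u\ge2^{v_u}$. Hence the sum of $v_u$ over the jumps of any one scale is at most $11$. Scale $0$ therefore contributes at most $11/r$. The jumps of scale $j\ge1$ with $j'=j$ contribute at most $11\cdot2^{-j}/r$.

Consider finally the jumps of scale $j\ge1$ with $j'=0$. Let $u^*$ be the first step which begins a cell and has $a_{u^*}\ge2^{-j}$. Put $u^*=L+1$ if there is none, and put $a_0=0$. When $a$ first reaches $2^{-j}$, either this is at step $1$ and $u^*=1$, or it overshoots by at most $1/r$ and $u^*$ follows within one cell length. By admissibility, $\mathbb Ea_{u^*-1}\le4\cdot2^{-j}$. So the jumps before $u^*$ contribute at most $44\cdot2^{-j}/r$ in the mean.

Suppose that such a jump occurs at a step $u\ge u^*$. This step is not $j$-legible. So either $e$ is $j$-missed, or $u$ is not open for $e$. In the second case there are at least $M_j$ $j$-marks among the steps

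$$\{v\ge u^*:\ \sigma_e(v)=\eta,\ \Psi_{v-1}\le2^{-8j}\}.$$

Membership of $v$ in this set is $\mathcal F_{v-1}$-measurable. Each of its steps raises $\Psi$ by at least $2^{-j}/L$ in conditional mean, while their total rise is at most $2^{-8j}+2/r\le3\cdot2^{-8j}$. So the set has mean size at most $3L2^{-7j}$, and it contains on average at most $3r2^{-6j}$ $j$-marks. By Markov's inequality the second case has probability at most $3\cdot2^{-j}$. In either case the jumps concerned contribute at most $11/r$.

Adding all contributions, we obtain (ii) with

$$\delta_e=\frac Cr\Big(1+\sum_{j\ge1}\Pr[e\text{ is }j\text{-missed}]\Big).$$

There are at most $\log_2r$ values of $j$, which gives the first bound in (5). The second follows from (17). ∎
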